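# The Size of Branch-and-Bound Trees with Decomposition Bounds for Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spatial branch-and-bound for a multilinear function of fixed degree $d\ge3$ over an $n$-dimensional box. Each node is bounded by splitting the function into any number of pieces, each depending on at most $k$ linear forms. For almost all multilinear forms with coefficients $\pm1$, we prove that every such algorithm that covers the box by convex cells needs at least $(c\,n^{1/2-1/d}/\sqrt k)^n$ cells, even if the tolerance equals the range of the function. For fixed $k\ge2$ and fixed relative tolerance, this is sharp up to the constant $c$. For $k=1$, the exponent $1/2-1/d$ is attained with hyperplane branching. Term-by-term convex envelopes on boxes have the larger exponent $(d-1)/4$.

**Key words:** Multilinear functions, Spatial branch-and-bound, Convex envelopes, Ridge functions, Log-concave measures

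## 1. Introduction

We consider the minimization of a multilinear function

$$f(y)=\sum_{|S|\le d}a_Sy_S,\qquad y_S:=\prod_{j\in S}y_j,\tag{1}$$

over a box, which we scale to $H=[-1,1]^n$. The degree $d\ge3$ is fixed and $n$ is large. Spatial branch-and-bound divides $H$ into cells until the lower bound on every cell is within a given tolerance of the best known value. That bound is usually found by decomposition: $f$ is written as a sum of simple pieces, and each piece is convexified.

Many decompositions have been proposed. McCormick [16] reduces $f$ to products of two factors. The Reformulation-Linearization Technique (RLT) multiplies constraints [20], and Bao et al. [2] convexify small groups of variables jointly. Ryoo and Sahinidis [19] compare four schemes for a single monomial, with a view to their use under branching. One of these, the exponent transformation `Expo`, writes a product as a sum of powers of linear forms. They conjecture that it is the weakest of the four. Luedtke et al. [15] and Boland et al. [4] compare McCormick relaxations with the convex hull, and [4] finds a loss of order $\sqrt n$ for bilinear functions with random signs.

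These studies compare particular schemes on a single box. They leave open how good a decomposition can be, and how much branching the best one requires. Analyses of the cluster problem count boxes near a minimizer for a given scheme [9, 21]. Exponential lower bounds for general branching are known in integer programming [8]. Lower bounds for linear relaxations, such as [7, 10], limit the number of inequalities and fix them before the objective is seen.

We answer both questions, up to constants in the base, for pieces that depend on a fixed number $k\ge2$ of linear forms. The pieces may be arbitrary functions of these forms. There may be any number of them, and they may be chosen anew on every cell. Let $N_k(f,\varepsilon)$ be the least number of convex cells that cover $H$ and on which such bounds certify the minimum to within $\varepsilon$ times the range of $f$. Our main result is that, for large $n$ and all but a fraction $e^{-n}$ of the homogeneous functions (1) with coefficients $\pm1$,

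$$N_k(f,\varepsilon)\ \ge\ \left(\frac{c\,n^{1/2-1/d}}{\sqrt k\,(1+\varepsilon)^{1/d}}\right)^{n}\qquad(1\le k\le n,\ \varepsilon\ge0),\tag{2}$$

where $c>0$ depends only on $d$. For fixed $k$ and $\varepsilon$, every such algorithm is thus superexponentially slower than listing the $2^n$ vertices of $H$.

Two new schemes, both built from the identity behind `Expo`, show that the exponent in (2) is correct. For fixed $\varepsilon>0$ and every polynomial of degree at most $d$, the first uses $k=2$ and $(Cn^{1/2-1/d})^n$ boxes. The second uses only univariate pieces and hyperplane branching, and loses a factor $(\log n)^{1/d}$ in the base. At the root node, the worst-case relative error of the best decomposition has order $n^{d/2-1}$ for every fixed $k\ge2$. Approximation guarantees of this kind are known from other algorithms, in particular for cubics [12, 13]. The role of our schemes is to show that (2) is attained within the class to which it applies.

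Section 2 defines the class and constructs the two schemes. Section 3 proves (2) and determines the exponents of two standard families of bounds. Section 4 concludes.

## 2. Bounding Schemes

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We take $n\ge2$ and write $|x|$ for the Euclidean norm. For a function $f$ and a $j$-linear form $T$ on $\mathbb R^n$, we use:

- $f^*$: the minimum of $f$ over $H$
- $\omega$: the range $\max_Hf-f^*$
- $\|T\|_\infty$: the maximum of $|T(x^1,\dots,x^j)|$ over $x^1,\dots,x^j\in H$
- $\|T\|_2$: the same maximum over Euclidean unit vectors
- $\|T\|_F$: the Euclidean norm of the array of coefficients of $T$

### 2.1. DECOMPOSITION BOUNDS OF RANK $k$

A *cell* is a nonempty compact convex set $P\subseteq H$. A function on $P$ has *rank at most $k$* if it equals $\varphi(Ay)$ for a $k\times n$ matrix $A$ and a bounded Borel function $\varphi$. Let $\mathcal K_k(P)$ be the cone of finite sums of nonnegative functions of rank at most $k$. Note that

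$$\mathcal K_j(P)\cdot\mathcal K_l(P)\subseteq\mathcal K_{j+l}(P).\tag{3}$$

The best decomposition bound of rank $k$ is

$$L_k(f,P):=\sup\{\gamma:\ f-\gamma\in\mathcal K_k(P)\}.$$

We define $N_k(f,\varepsilon)$ as the least number of cells that cover $H$ and satisfy

$$L_k(f,P)\ge f^*-\varepsilon\omega.\tag{4}$$

An incumbent value is never below $f^*$. Hence every branch-and-bound tree with convex cells, tolerance $\varepsilon\omega$ and bounds no stronger than $L_k$ has at least $N_k(f,\varepsilon)$ leaves. Slices discarded by range reduction are counted as leaves.

**THEOREM 1.** *The following bounds are at most $L_k(f,P)$:*

(i) *$\min_{y\in P}\sum_t(\operatorname{conv}\varphi_t)(A_ty)$, where $f(y)=\sum_t\varphi_t(A_ty)$ on $P$, each $A_t$ has $k$ rows, each $\varphi_t$ is continuous, and the convex envelope is taken over $A_tP$;*

(ii) *the value of a linear relaxation whose auxiliary variables stand for functions of $y$, whose objective stands for $f$, and whose constraints stand for inequalities $g\ge0$ with $g\in\mathcal K_k(P)$.*

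*The McCormick relaxation of any arithmetic expression for $f$ of formal degree at most $k$, with intermediate bounds from interval arithmetic, is of type* (ii).

*Proof.* (i) Let $\gamma$ be smaller than the minimum. An envelope is the supremum of its affine minorants. By the minimax theorem, there are affine functions $\ell_t\le\varphi_t$ with $\sum_t\ell_t(A_ty)\ge\gamma$ on $P$. Then

$$f-\gamma=\sum_t(\varphi_t-\ell_t)(A_ty)+\Big(\sum_t\ell_t(A_ty)-\gamma\Big)\in\mathcal K_k(P).$$

(ii) Duality expresses the objective minus the optimal value as a nonnegative combination of the constraints. Replace each auxiliary variable by its function.

For the last claim, we show by induction that an intermediate $w$ of formal degree $j$, with interval $[w^L,w^U]$, has $w-w^L$ and $w^U-w$ in $\mathcal K_j(P)$. This is clear for variables, constants and sums. For $w=uv$, the four McCormick products, such as $(u-u^L)(v^U-v)$, lie in $\mathcal K_j(P)$ by (3). Bilinear interpolation at the corners writes $w-w^L$ and $w^U-w$ as nonnegative combinations of these products. If one interval is a point, then $w$ is a scalar multiple of the other factor and the claim is immediate. □

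**REMARK 1.** The class contains term-by-term envelopes ($k=d$), and hence dominates all four schemes of [19] applied term by term. It also contains envelopes of groups of $k$ variables, RLT with products of up to $k$ constraints, and cuts given by squares of affine functions. It does not in general contain squares of nonlinear polynomials in many variables, or convex pieces of full dimension. Our model also excludes branching on nonlinear auxiliary variables, and branching that keeps only the faces $y_j=\pm1$.

### 2.2. THREE PRELIMINARY ESTIMATES

`Expo` rests on the identity [19, Theorem 4]

$$x_1\cdots x_p=\frac1{p!\,2^{p-1}}\sum_{\theta_2,\dots,\theta_p=\pm1}\theta_2\cdots\theta_p\Big(x_1+\sum_{j\ge2}\theta_jx_j\Big)^p.$$

Put $\kappa_p=p^p/p!$ and $\kappa_0=1$. If $\ell_1,\dots,\ell_p$ are affine functions bounded by $1$ in absolute value on $P$, the identity gives

$$\kappa_p\pm\ell_1\cdots\ell_p\in\mathcal K_1(P).\tag{5}$$

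Next, let $f$ be a polynomial of degree at most $d$. Parametrize a cube $Q\subseteq H$ of half-width $\delta$ by $y=y^0+\delta h$, $h\in H$. There are an affine function $\ell$ and symmetric forms $T_j$ with

$$f(y^0+\delta h)=\ell(h)+\sum_{j=2}^dT_j(h,\dots,h),\qquad\|T_j\|_\infty\le C\delta^j\omega.\tag{6}$$

Indeed, for $x\in H$ the polynomial $t\mapsto f(tx)-f(0)$ is bounded by $\omega$ on $[-1,1]$, so its coefficients are at most $C\omega$. Polarization gives (6) for $y^0=0$ and $\delta=1$. Re-expansion about $y^0$ gives the general case.

Finally, Grothendieck's inequality [18] states that, for a real matrix $B$ and vectors $x_i,u_l$ in a Euclidean unit ball,

$$\sum_{i,l}B_{il}\langle x_i,u_l\rangle\le K_G\max_{s_i,\,y_l=\pm1}\sum_{i,l}B_{il}s_iy_l,$$

with $K_G<2$. We need the following known multilinear version (cf. [5]), and include its short proof.

**LEMMA 1.** *Let $T$ be $j$-linear, and let $U_2,\dots,U_j$ be $n\times n$ matrices whose rows have norm at most $1$. Then*

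$$\sum_{i=1}^n\|T(e_i,U_2\,\cdot,\dots,U_j\,\cdot)\|_F\le K_G^{\,j-1}\|T\|_\infty.$$

*Proof.* The case $j=1$ is immediate. Let $j\ge2$, let $u_l$ be the rows of $U_j$, and for $\alpha=(\alpha_2,\dots,\alpha_{j-1})$ put

$$B_{i\alpha,l}=T(e_i,U_2e_{\alpha_2},\dots,U_{j-1}e_{\alpha_{j-1}},e_l).$$

The left side equals $\sum_{i,\alpha,l}r_{i\alpha}B_{i\alpha,l}\langle x_{i\alpha},u_l\rangle$ for suitable unit vectors $x_{i\alpha}$ and weights $r_{i\alpha}\ge0$ with $\sum_\alpha r_{i\alpha}^2=1$ for each $i$. By the inequalities of Grothendieck and Cauchy–Schwarz, it is at most

$$K_G\max_{y\in H}\sum_i\|T(e_i,U_2\,\cdot,\dots,U_{j-1}\,\cdot,y)\|_F.$$

Apply induction. □

### 2.3. SEMIDEFINITE EXPONENT TRANSFORMATION (sExpo)

For $I=(i_1,\dots,i_p)$, write $h_I=h_{i_1}\cdots h_{i_p}$. The scheme `sExpo` operates on a cube $Q$ in two steps.

**Step 1.** Expand $f$ as in (6). For each $j$, write $T_j(h,\dots,h)=\sum_Ih_I\,h^\top B_Ih$, where $I$ ranges over $\{1,\dots,n\}^{j-2}$ and $B_I$ is the corresponding symmetric slice of $T_j$. Solve

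$$\tau_j=\min\Big\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq\sum_IG_I,\ G_I\succeq\pm B_I\Big\}.\tag{7}$$

**Step 2.** Return $\min_H\ell-E$, where $E=\sum_{j=2}^d\kappa_{j-2}\tau_j$.

For fixed $d$, the programs (7) have polynomial size.

**THEOREM 2.** *For every polynomial $f$ of degree at most $d$ and every cube $Q\subseteq H$ of half-width $\delta$, the value returned by* `sExpo` *is at most $L_2(f,Q)$ and at least*

$$\min_Qf-C\omega\sum_{j=2}^d\delta^jn^{j/2-1}.\tag{8}$$

*Consequently, for $\varepsilon\ge n^{-1/2}$, a uniform grid of boxes gives*

$$N_2(f,\varepsilon)\le\big\lceil Cn^{1/2-1/d}\varepsilon^{-1/d}\big\rceil^n.$$

*Proof.* Fix $j$ and put $\kappa=\kappa_{j-2}$. A feasible solution of (7) satisfies

$$\begin{aligned}\kappa\operatorname{tr}D+T_j(h,\dots,h)={}&\tfrac12\sum_I\big[(\kappa+h_I)\,h^\top(G_I+B_I)h+(\kappa-h_I)\,h^\top(G_I-B_I)h\big]\\&+\kappa\,h^\top\Big(D-\sum_IG_I\Big)h+\kappa\sum_iD_{ii}(1-h_i^2).\end{aligned}$$

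Positive semidefinite quadratic forms lie in $\mathcal K_1(H)$. By (3) and (5), the right side lies in $\mathcal K_2(H)$. The same argument applies to $-T_j$. Hence the returned value lies between $\min_Qf-2E$ and $L_2(f,Q)$.

It remains to bound $\tau_j$. Problem (7) is strictly feasible. Its dual maximizes $\sum_I\langle B_I,X_I^+-X_I^-\rangle$ over positive semidefinite matrices with $X_I^++X_I^-=X$ for all $I$, where $X$ has unit diagonal. Let $U=X^{1/2}$. Its rows $u_i$ are unit vectors, and $X_I^+-X_I^-=UR_IU$ for some $R_I$ of operator norm at most $1$.

For $j=2$, the dual objective is $\sum_{i,l}B_{il}\langle u_i,Ru_l\rangle\le K_G\|T_2\|_\infty$. For $j\ge3$, we use $\|R_I\|_F\le\sqrt n$ and then Cauchy–Schwarz over all entries of $I$ except the first. The objective is at most

$$\sqrt n\sum_I\|UB_IU\|_F\le n^{j/2-1}\sum_i\|T_j(e_i,\cdot,\dots,\cdot,U\cdot,U\cdot)\|_F.$$

Lemma 1 now gives $\tau_j\le Cn^{j/2-1}\|T_j\|_\infty$, and (8) follows from (6).

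The sum in (8) equals $n^{-1}\sum_j(\delta\sqrt n)^j$. If $\varepsilon n\ge1$ and $\delta\sqrt n\le c(\varepsilon n)^{1/d}$ with $c\le1$, it is at most $dc^2\varepsilon$. Taking $c$ small gives the stated grid. □

### 2.4. RECURSIVE EXPONENT TRANSFORMATION (rExpo)

Univariate pieces suffice if the cells can be made narrow in polynomially many prescribed directions. The next lemma shows that this costs only $C^n$ cells. Its proof uses the Wills functional [11] as a potential.

**LEMMA 2.** *Given a cell and at most $n^d$ unit vectors, successive hyperplane cuts divide the cell into at most $e\,9^n$ cells, each of width at most $C\log n$ in all the given directions.*

*Proof.* For a cell $Q$, let

$$\Psi(Q)=\int_{\mathbb R^n}e^{-\pi\operatorname{dist}(x,Q)^2}dx.$$

Then $1\le\Psi(Q)\le\Psi(H)=3^n$. Put $\eta=1/(24n^{d+1})$, define $r>0$ by $e^{-\pi r^2}=\eta$, and let $i_0=\lceil\log_2\log_2(1/\eta)\rceil$ and $s=2i_0+2$.

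Suppose that $Q$ has width greater than $6rs$ in a given direction $a$. We claim that some cut $a^\top y=t$, with $t$ in the middle third of the range of $a^\top y$, produces parts $Q^-$ and $Q^+$ with

$$\Psi(Q^-)^2+\Psi(Q^+)^2\le(1+6\eta)\Psi(Q)^2.\tag{9}$$

Let $\hat x$ be the point of $Q$ nearest to $x$. Let $F$ be the distribution function of $a^\top\hat x$ when $x$ has density proportional to $e^{-\pi\operatorname{dist}(x,Q)^2}$. Since $|x-y|^2\ge|x-\hat x|^2+|\hat x-y|^2$ for $y\in Q$, we have

$$\Psi(Q^-)\le(F(t+r)+\eta)\Psi(Q),\qquad\Psi(Q^+)\le(1-F(t-r)+\eta)\Psi(Q).$$

Choose points $t_0,\dots,t_s$ in the middle third, with spacing $2r$, and put $F_i=F(t_i)$. If $F_{i+1}^2+(1-F_i)^2\le1+\eta$ for some $i<s$, then $t=t_i+r$ satisfies (9). Otherwise, for every $i<s$,

$$F_{i+1}^2>\eta+F_i\qquad\text{and}\qquad(1-F_i)^2>\eta+(1-F_{i+1}).$$

The first inequality gives $F_1\ge\eta$ and $F_{1+i_0}\ge\eta^{2^{-i_0}}\ge1/2$. The second then gives $1-F_{s-1}\le2^{-2^{i_0}}\le\eta$. This contradicts $(1-F_{s-1})^2>\eta$, and proves the claim.

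Make such cuts for as long as possible. Each cut multiplies one width by at most $2/3$, and all widths start at no more than $2\sqrt n$. The tree therefore has depth at most $4n^{d+1}$. By (9), the number of leaves is at most

$$\sum_{\text{leaves }Q}\Psi(Q)^2\le(1+6\eta)^{4n^{d+1}}9^n\le e\,9^n.$$

Finally, $6rs\le C\log n$. □

The scheme `rExpo` starts from (6) on a cube. It performs the following steps for $j=d,d-1,\dots,2$ on every current cell, in the variables $h$.

**Step 1.** Write $T_j(h,\dots,h)=\sum_Ih_I\,b_I^\top h$, where $I\in\{1,\dots,n\}^{j-1}$ and $b_I$ is the corresponding fiber of $T_j$. Apply Lemma 2 to the directions of the nonzero $b_I$.

**Step 2.** In each new cell, choose a point $h^*$. Set aside

$$R_j(h)=\sum_Ih_I\,b_I^\top(h-h^*).$$

Add the remainder $T_j(\cdot,\dots,\cdot,h^*)$ to $T_{j-1}$, or to $\ell$ if $j=2$.

At the end, the products in the $R_j$ are bounded by (5).

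**THEOREM 3.** *For every polynomial $f$ of degree at most $d$ and every $\varepsilon\ge n^{-1/2}$, a tree of hyperplane cuts gives*

$$N_1(f,\varepsilon)\le\Big(C\big\lceil n^{1/2-1/d}(\log n)^{1/d}\varepsilon^{-1/d}\big\rceil\Big)^n.$$

*Proof.* Since $\delta\le1$ and $h^*\in H$, Step 2 preserves the estimates $\|T_j\|_\infty\le C\delta^j\omega$. By Cauchy–Schwarz and Lemma 1,

$$\sum_I|b_I|\le n^{j/2-1}\sum_i\|T_j(e_i,\cdot,\dots,\cdot)\|_F\le C\delta^jn^{j/2-1}\omega.$$

On a final cell $P$, we have $|b_I^\top(h-h^*)|\le C|b_I|\log n$. Thus $f=\ell+\sum_jR_j$, and (5) gives

$$E\pm\sum_jR_j\in\mathcal K_1(P),\qquad E=C\omega\log n\sum_{j=2}^d\delta^jn^{j/2-1}.$$

In particular, $\ell\ge f^*-E$ on $P$, and so $L_1(f,P)\ge f^*-2E$. Choose the initial grid as in Theorem 2, with $\varepsilon/\log n$ in place of $\varepsilon$. This is allowed because $\varepsilon n/\log n\ge1$. Each cube of the grid produces at most $(e\,9^n)^{d-1}$ cells. □

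Theorem 3 bounds the size of the tree. We make no claim about the cost of finding its cuts.

## 3. Comparison of Lower Bounding Schemes

We now show that no decomposition of fixed rank improves on the exponent of Theorems 2 and 3. The idea is to sample a point of a cell as a sum of $d$ independent steps. The function $f$ is strongly correlated with its own multilinear form evaluated at those steps. A piece of rank $k$ cannot be, because it reveals little about any one step.

We use standard facts about log-concave densities [6]. Their linear images and convolutions are log-concave. By the Brascamp–Lieb inequality, a density proportional to $\exp(\theta^\top y-|y-z|^2/2\sigma^2)$ on a convex body has covariance at most $\sigma^2I$.

Call $(z,\sigma)$ *centered* for a full-dimensional cell $P$ if the density proportional to $e^{-|y-z|^2/2\sigma^2}$ on $P$ has mean $z$. In that case $z\in P$. Let $z+Y$ have this density, and let $\Gamma$ be its covariance. The Hessian of $\log\mathbb E e^{\theta^\top Y}$ is the covariance of a tilted density. Hence

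$$\Gamma\preceq\sigma^2I,\qquad\mathbb E\,e^{\theta^\top Y}\le e^{\sigma^2|\theta|^2/2}\quad(\theta\in\mathbb R^n).\tag{10}$$

The next lemma is the key estimate. Its first part is the familiar fact that a bounded likelihood ratio can shift a subgaussian mean only slightly; related entropy arguments appear in [7].

**LEMMA 3.** *Let $W$ be an independent copy of $Y$, and let $A$ be a $k\times n$ matrix of rank $k$. Let $p$ be the density of $A(Y+W)$, and put $v(u)=\mathbb E[Y\mid A(Y+W)=u]$ and $\lambda=k/(k+1)$. Then, whenever $p(u)>0$,*

$$|v(u)|\,p(u)\le31\,\sigma\sqrt k\;\lambda^kp(\lambda u).$$

*Proof.* Let $q$ be the upper semicontinuous log-concave density of $AY$, with maximum $M=q(u_0)$. Then $p=q*q\le M$. Put $s=\log(M/p(u))\ge0$.

Given $A(Y+W)=u$, the law of $Y$ has density $q(u-AY)/p(u)\le e^s$ relative to its original law. Jensen's inequality and (10) give $\theta^\top v(u)\le s+\sigma^2|\theta|^2/2$ for all $\theta$. Taking $\theta=v(u)/\sigma^2$ yields

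$$|v(u)|\le\sigma\sqrt{2s}\le\sigma\sqrt{k+1}\;e^{s/(k+1)}.\tag{11}$$

We next bound $p(0)$ from below. Put $U=AY$ and $U'=AW$. Then

$$\log p(0)\ge\mathbb E\log p(U+U')\ge\mathbb E\log\Big[2^{-k}q\Big(\frac{U+U'}2\Big)\Big]\ge\mathbb E\log q(U)-k\log2.$$

The first step is Jensen's inequality, the second is the nonnegativity of relative entropy, and the third is the concavity of $\log q$. Also,

$$\mathbb E\log\frac M{q(U)}\le2\log\int\sqrt{Mq(x)}\,dx\le2\log\int q\Big(\frac{u_0+x}2\Big)dx=2k\log2.$$

Hence $p(0)\ge8^{-k}M$. Since $p$ is log-concave and $\lambda^k\ge1/e$,

$$\lambda^kp(\lambda u)\ge\frac1e\,p(u)^\lambda p(0)^{1-\lambda}\ge\frac1{8e}\,p(u)\,e^{s/(k+1)}.$$

Combine this with (11) and $8e\sqrt2<31$. □

**THEOREM 4.** *Let $f$ be a polynomial of degree $d$ with leading part $T(y,\dots,y)/d!$, where $T$ is symmetric. Let $(z,\sigma)$ be centered for $P$, with covariance $\Gamma$. Then, for $1\le k\le n$,*

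$$\max_Pf-L_k(f,P)\ \ge\ \frac{\langle T,\Gamma^{\otimes d}T\rangle}{\|T\|_2\,(124\,d\,\sigma\sqrt k)^d}.$$

*Proof.* Let $Y_1,W_1,\dots,Y_d,W_d$ be independent copies of $Y$. Put $\Theta=T(Y_1,\dots,Y_d)$ and

$$Z=z+\frac1{4d}\sum_{i=1}^d(Y_i+W_i),\qquad Z'=z+\frac1{4d\lambda}\sum_{i=1}^d(Y_i+W_i).$$

Both points lie in $P$, because $P$ is convex and $\lambda\ge1/2$.

Consider a nonnegative piece $g(y)=\varphi(Ay)$. By enlarging the row space, we may assume that $A$ has rank $k$. Set $\varphi=0$ outside $AP$. Conditioning on the independent vectors $A(Y_i+W_i)$ gives

$$\mathbb E[\Theta\,g(Z)]=\int T(v(u_1),\dots,v(u_d))\;\varphi\Big(Az+\frac1{4d}\sum_iu_i\Big)\prod_ip(u_i)\,du_i.$$

We have $|T(v(u_1),\dots,v(u_d))|\le\|T\|_2\prod_i|v(u_i)|$, and $\lambda^kp(\lambda u)$ is the density of $A(Y+W)/\lambda$. Lemma 3 therefore gives

$$\mathbb E[\Theta\,g(Z)]\le\|T\|_2\,(31\sigma\sqrt k)^d\;\mathbb E\,g(Z').\tag{12}$$

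Neither $Z$, $Z'$ nor $\Theta$ depends on $A$. Thus (12) holds for every $g\in\mathcal K_k(P)$, by summation.

Now let $g=f-\gamma\in\mathcal K_k(P)$. On the right of (12), $\mathbb E\,g(Z')\le\max_Pf-\gamma$. On the left, expand $g(Z)$ as a polynomial in the $Y_i$ and $W_i$. A term that omits some $Y_i$ contributes zero, since $\Theta$ is linear in $Y_i$ and $\mathbb EY_i=0$. The terms that involve every $Y_i$ add up to $(4d)^{-d}\Theta$. Hence

$$\mathbb E[\Theta\,g(Z)]=(4d)^{-d}\,\mathbb E\Theta^2=(4d)^{-d}\langle T,\Gamma^{\otimes d}T\rangle.$$

Rearrange and take the supremum over $\gamma$. □

To apply Theorem 4 to a cell of arbitrary shape, we need a centered pair with large covariance. We find one by maximizing a Gaussian integral, in the spirit of Bobkov [3].

**LEMMA 4.** *Every cell $P$ of volume $(2\delta)^n>0$ has a centered pair $(z,\sigma)$ with $\delta/6\le\sigma\le1$ and*

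$$\operatorname{tr}\Gamma\ge\eta\,n\sigma^2,\qquad\eta:=\frac14\Big(\frac\delta{6\sigma}\Big)^{1/4}.$$

*Proof.* Put $\sigma_0=\delta/6$, and maximize

$$\Phi(z,\sigma)=\frac1n\log\int_Pe^{-|y-z|^2/2\sigma^2}dy+\Big(\frac{\sigma_0}\sigma\Big)^{1/4}$$

over $\mathbb R^n\times[\sigma_0,1]$. The maximum exists because $\Phi\to-\infty$ uniformly as $|z|\to\infty$. For every $z$,

$$\Phi(z,\sigma_0)\le\log(\sqrt{2\pi}\,\sigma_0)+1<\log(2\delta)-\tfrac12\le\Phi(0,1).$$

A maximizer therefore has $\sigma>\sigma_0$. It satisfies $\nabla_z\Phi=0$, which says that the mean is $z$. It also satisfies $\sigma\,\partial_\sigma\Phi\ge0$, which is the trace inequality. □

For the rest of this section, let

$$f(y)=\sum_{|S|=d}a_Sy_S,\qquad a_S=\pm1.\tag{13}$$

The coefficient of $T$ at $(i_1,\dots,i_d)$ is then $a_{\{i_1,\dots,i_d\}}$ if the indices are distinct, and zero otherwise.

**LEMMA 5.** *For large $n$, all but a fraction $e^{-n}$ of the forms* (13) *satisfy:*

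(i) *$\|T\|_2\le C\sqrt n$, and hence $\omega\le Cn^{(d+1)/2}$;*

(ii) *$\|\Pi^{\otimes d}T\|_F^2\ge c\,m^d$ for every orthogonal projection $\Pi$ of rank $m\ge n^{3/4}$.*

*Proof.* Choose the signs independently and uniformly.

(i) For fixed unit vectors, $T(x^1,\dots,x^d)=\sum_Sa_Sw_S$ with $\sum_Sw_S^2\le d!$. By Hoeffding's inequality, its absolute value exceeds $t$ with probability at most $2e^{-t^2/(2\,d!)}$. The unit sphere has a $1/(2d)$-net with at most $(1+4d)^n$ points, and $\|T\|_2$ is at most twice the maximum over $d$-tuples from this net. A union bound with $t=C\sqrt n$ gives failure probability at most $e^{-n}/2$. The bound on $\omega$ follows from $|y|\le\sqrt n$ on $H$.

(ii) Fix $\Pi$ and put $G=\|\Pi^{\otimes d}T\|_F$. Schur's inequality states that the permanent of a positive semidefinite matrix is at least its determinant [17]. Writing $\Pi_S$ for a principal submatrix, we obtain

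$$\mathbb EG^2=d!\sum_{|S|=d}\operatorname{per}\Pi_S\ge d!\sum_{|S|=d}\det\Pi_S=d!\binom md\ge\Big(\frac m2\Big)^d.$$

As a function of the signs, $G$ is convex and $\sqrt{d!}$-Lipschitz. By Talagrand's inequality [14], it deviates from its median by more than $t$ with probability at most $4e^{-ct^2}$. In particular, the median is within $C$ of $(\mathbb EG^2)^{1/2}$. Therefore

$$\Pr\big[G\le\tfrac12(m/2)^{d/2}\big]\le4e^{-cm^d}\le4e^{-cn^{9/4}}.$$

The projections of rank $m$ have an $n^{-d}$-net, in operator norm, of size at most $(3n^d)^{n^2}$. Moving $\Pi$ by $n^{-d}$ changes $G$ by at most $dn^{-d}\|T\|_F\le1$. A union bound over the net and over $m$ gives failure probability at most $e^{-n}/2$. □

We can now prove the main result.

**THEOREM 5.** *Let $n$ be large, let $f$ satisfy Lemma 5, and let $1\le k\le n$. Every cell $P$ of volume $(2\delta)^n$ with $\delta\ge n^{-1/2}$ satisfies*

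$$\max_Pf-L_k(f,P)\ \ge\ c\,\delta^d\,n^{d-1/2}\,k^{-d/2}.\tag{14}$$

*Consequently,* (2) *holds for all $\varepsilon\ge0$.*

*Proof.* Take $z,\sigma,\eta$ from Lemma 4. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\eta\sigma^2/2$, and let $m$ be its rank. Since $\Gamma\preceq\sigma^2I$ and $\operatorname{tr}\Gamma\ge\eta n\sigma^2$, we have $m\ge\eta n/2$. Since $\delta\ge n^{-1/2}$ and $\sigma\le1$, this gives $m\ge cn^{7/8}\ge n^{3/4}$. By Lemma 5(ii),

$$\langle T,\Gamma^{\otimes d}T\rangle\ge\Big(\frac{\eta\sigma^2}2\Big)^d\|\Pi^{\otimes d}T\|_F^2\ge c\,(\eta^2\sigma^2n)^d.$$

Theorem 4 and Lemma 5(i) now give

$$\max_Pf-L_k(f,P)\ge c\,(\eta^2\sigma)^d\,n^{d-1/2}k^{-d/2}.$$

Because $\eta^2\sigma=\frac1{16}\sqrt{\delta\sigma/6}\ge\delta/96$, this proves (14).

Suppose that $N$ cells cover $H$ and satisfy (4). If $N\ge n^{n/2}$, then (2) holds with any $c\le1$. Otherwise the largest cell has $\delta\ge N^{-1/n}\ge n^{-1/2}$. By (4), the left side of (14) is at most $(1+\varepsilon)\omega$. Hence

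$$N^{-d/n}\,n^{d-1/2}k^{-d/2}\le C(1+\varepsilon)\,n^{(d+1)/2},$$

which rearranges to (2). □

**REMARK 2.** Only the leading part of $f$ enters (14). Thus (2) persists when we add any polynomial of degree less than $d$ with range at most $n^{(d+1)/2}$. The sum need not be multilinear.

Combining Theorems 2, 3 and 5 gives the following. Part (iii) uses (8) and (14) with $\delta=1$.

**THEOREM 6.** *Fix $d\ge3$, $k\ge1$ and $\varepsilon>0$, and let $n\to\infty$. The following hold for the forms of Lemma 5, and also for the worst case over nonconstant polynomials of degree at most $d$. The implied constants may depend on $d$, $k$ and $\varepsilon$.*

(i) *If $k\ge2$, then $N_k(f,\varepsilon)^{1/n}=\Theta(n^{1/2-1/d})$.*

(ii) *If $k=1$, then $N_1(f,\varepsilon)=n^{(1/2-1/d+o(1))n}$.*

(iii) *If $k\ge2$, then the relative error at the root is $(f^*-L_k(f,H))/\omega=\Theta(n^{d/2-1})$.*

Inequality (14) also shows that a bounded relative error at the root requires pieces of rank $\Omega(n^{1-2/d})$.

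We finish by placing two standard families on the same scale. On a box $Q$, the *termwise bound* is $\min_Q\sum_S\operatorname{conv}_Q(a_Sy_S)$. The *$k$-variable bound* is defined like $L_k$, except that each piece may depend on only $k$ of the variables. It dominates envelopes of groups of $k$ variables and RLT with products of $k$ bound factors.

**THEOREM 7.** *Fix $d\ge3$, $k\ge d$ and $\varepsilon>0$. Let $n$ be large and let $f$ satisfy Lemma 5. Let $N$ be the least number of boxes that cover $H$ and have bound at least $f^*-\varepsilon\omega$. Then*

(i) *$N^{1/n}=\Theta(n^{(d-1)/4})$ for the termwise bound;*

(ii) *$N^{1/n}=\Theta(n^{1/2-1/(2d)})$ for the $k$-variable bound.*

*Proof.* Here constants may also depend on $k$ and $\varepsilon$. For a box, let $y^0$ be its center, $r_j$ its half-widths, and $\delta$ their geometric mean. Put $r_S=\prod_{j\in S}r_j$. The arithmetic–geometric mean inequality gives

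$$\sum_{|S|=d}r_S^{\,\beta}\ge\binom nd\delta^{d\beta}\qquad(\beta>0).\tag{15}$$

(i) Intersect all boxes with $[1/2,1]^n$, which cannot decrease their bounds. One of the resulting boxes has $\delta\ge N^{-1/n}/4$. For each $S$, choose $i,j\in S$ with the two largest half-widths. Averaging $a_Sy_S$ over the points $y^0\pm(r_ie_i-a_Sr_je_j)$ gives

$$\operatorname{conv}(a_Sy_S)(y^0)\le a_Sy^0_S-2^{2-d}r_ir_j\le a_Sy^0_S-2^{2-d}r_S^{2/d}.$$

By (15), $(1+\varepsilon)\omega\ge c\,n^d\delta^2$. Hence $\delta\le Cn^{-(d-1)/4}$.

Conversely, on a cube of half-width $\delta$, each monomial is within $C\delta^2$ of an affine function. The termwise error is therefore at most $Cn^d\delta^2$. Lemma 1 and (6) give $\omega\ge c\sum_i\|T(e_i,\cdot,\dots,\cdot)\|_F\ge cn^{(d+1)/2}$. Thus a grid with $\delta\le cn^{-(d-1)/4}$ suffices.

(ii) Let $s$ be uniform on $\{-1,1\}^n$, and let $r\circ s$ be the componentwise product. Define

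$$\Lambda(g)=\mathbb E\Big[g(y^0+r\circ s)\Big(1-f(s)\Big/\tbinom kd\Big)\Big].$$

If $g$ depends on $k$ variables, only the $\binom kd$ terms of $f(s)$ in those variables contribute. Hence $\Lambda(g)\ge0$ when $g\ge0$. Also $\Lambda(1)=1$. The bound is therefore at most

$$\Lambda(f)=f(y^0)-\sum_Sr_S\Big/\tbinom kd.$$

By (15), $(1+\varepsilon)\omega\ge c\,n^d\delta^d$, so every box has $\delta\le Cn^{-1/2+1/(2d)}$.

Conversely, bound each nonlinear monomial in (6) by the absolute value of its coefficient. By Cauchy–Schwarz and Lemma 1, the error is at most $C\omega\sum_{j=2}^d\delta^jn^{(j-1)/2}$. This is at most $\varepsilon\omega$ when $\delta\le cn^{-1/2+1/(2d)}$. □

*Table 1.* The exponent $\alpha$ in the least number $n^{(\alpha+o(1))n}$ of cells, for the forms of Lemma 5 and fixed $d$, $k$, $\varepsilon$

| Bound | Cells | $\alpha$ | $d=3$ |
|---|---|---|---|
| Termwise envelopes | boxes | $(d-1)/4$ | $1/2$ |
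| Pieces in $k\ge d$ variables | boxes | $1/2-1/(2d)$ | $1/3$ |
| `sExpo` (rank two) | boxes | $1/2-1/d$ | $1/6$ |
| `rExpo` (rank one) | polytopes | $1/2-1/d$ | $1/6$ |
| Best bound of rank $k$ | convex sets | $1/2-1/d$ | $1/6$ |

## 4. Conclusions

For multilinear functions of fixed degree $d\ge3$, a fixed relative tolerance and decomposition bounds of fixed rank, the optimal covering of the box by convex cells has worst-case size $n^{(1/2-1/d+o(1))n}$. Almost all forms with coefficients $\pm1$ require this many cells. A uniform grid with pieces of rank two attains it. On these forms, neither general convex branching nor pieces of larger fixed rank can improve the exponent, while exact envelopes of the monomials on boxes fall short of it.

We have not determined the sharp dependence on $k$ when $k$ grows with $n$, or whether the logarithm in Theorem 3 is needed. It also remains open how many convex cells are needed when the bounds use sums of squares of nonlinear polynomials, as in [1].
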